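# Tagged pedestrians with a common destination: a sharp existence criterion under congestion and crowd aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the tagged pedestrian model of Aurell and Djehiche, a crowd that must reach its destination follows a controlled backward SDE and competes with an ordinary crowd. This paper determines when the game has an equilibrium if congestion and crowd aversion depend on each crowd's own local density. The tagged pedestrians control their velocity in a deterministic environment, share a compact convex destination, and pay for their mean initial position. The two crowds interact through smooth kernels, and the probability space is part of the solution. Under convexity and growth conditions on the local costs, an equilibrium exists in every feasible environment if and only if the tagged crowd's marginal aversion cost tends to $-\infty$ at zero density. This holds in every dimension and for every horizon. Thus the aversion cost $r\log r$ always yields an equilibrium, while $r^2$ does not. The same criterion governs the single-planner problem and, without congestion, the backward mean-field game.

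**MSC 2020:** 49N80, 60H10, 91A16, 93E20

**Keywords:** pedestrian dynamics; backward stochastic differential equations; mean-field type games; congestion; crowd aversion; convex order

## 1 Introduction

Medics and fire fighters at a mass gathering must be at a given place at a given time, and a planner decides where they start. Aurell and Djehiche [4] call them *tagged pedestrians* and describe their motion by a controlled backward stochastic differential equation (BSDE),
$$dY_t=u_t\,dt+Z_t\,dB_t,\qquad Y_T=y_T.$$
The tagged crowd and the surrounding crowd then play a mean-field type game, which is meant to account for congestion and crowd aversion. In [4], equilibria are characterized by a maximum principle and computed in linear-quadratic scenarios. Whether an equilibrium exists when congestion and aversion are present is left open.

The difficulty is specific to backward dynamics. The process $Z$ carries no cost and may be very large on short intervals. A minimizing sequence can therefore converge to a process that jumps, for instance over an obstacle. Such a limit does not solve the BSDE.

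We show that the outcome is decided by the aversion cost at *low* density. If its derivative tends to $-\infty$ at zero, the optimal crowd has positive density almost everywhere. Mass that would have jumped can then be passed along by the pedestrians in between, at no extra cost. If the derivative is finite, empty regions can form and jumps can be unavoidable.

### 1.1 Related work

#### 1.1.1 Control and games with backward dynamics

Optimality conditions for games between mean-field BSDEs are given in [2, 4], and control of heterogeneous mean-field forward-backward systems is studied in [23]. Linear-quadratic backward problems are solved in [13, 16]. Without convexity in the state, the existence results [5, 8] add to the BSDE a martingale orthogonal to the Wiener process. We know of no earlier criterion for when such a term can be dispensed with in a mean-field problem.

#### 1.1.2 Crowd models with local costs

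For forward dynamics, local congestion and aversion are studied in [1, 9, 15], and nonlocal aversion in [3]. Our regularity estimates use translations and time changes. This idea goes back to Brenier [7] and was developed for mean-field games in [11, 21]. A marginal cost that diverges at zero density is also the condition under which Muñoz [19] obtains classical solutions of first-order forward games. There it concerns smoothness, whereas here it decides existence.

#### 1.1.3 Martingales with given marginals

Paying for the drift but not for the martingale part is the dynamic form of barycentric transport [10, 12]. Continuous martingales with prescribed marginals are constructed in dimension one in [18], and in any dimension after Gaussian regularization in [20]. An optimal density cannot be regularized without losing optimality, so Appendix C gives a direct construction. It draws on Lions' description of the dual cone of convex functions [17], on matrix fields carried by segments [6], and on Santambrogio's argument for absolute continuity of transport densities [22].

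### 1.2 Contribution and outline

The main result, Theorem 2.1, is a necessary and sufficient condition on the aversion cost for the game to have an equilibrium in every environment. It requires neither a short horizon nor a weak interaction, and the running cost need not be convex in position. Theorem 2.2 gives uniqueness, regularity and structure of the tagged crowd's best response. Corollary 2.3 treats the decentralized game proposed in [4, Section 4].

Our costs depend on densities, which the differentiability assumptions of [4] exclude. In other respects the setting is narrower than that of [4]: the coefficients and the destination are deterministic, the drift is the control, and $Z$ is not charged.

Section 2 presents the model and the results. Section 3 contains examples, including those that prove necessity. The remaining proofs are in the appendices.

## 2 The tagged pedestrian model with local costs

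### List of symbols

- $Q=(0,T)\times\mathbb R^d$, where $d\ge1$ and $T>0$ are arbitrary.
- $\mathcal B_r$ – the closed ball of radius $r$ about the origin; $e_j$ – the coordinate vectors.
- $\nabla,\nabla^2,\operatorname{div}$ – derivatives in space; $\operatorname{div}^2A=\sum_{i,j}\partial_i\partial_jA_{ij}$.
- $\mu\le_c\nu$ – the convex order: $\int g\,d\mu\le\int g\,d\nu$ for all convex $g$.
- $C$ – a constant that may change from line to line.

### 2.1 Pedestrian dynamics

A *basis* is a filtered probability space satisfying the usual conditions and carrying a finite-dimensional Wiener process $B$. The $\sigma$-field $\mathcal F_0$ may be nontrivial, so the planner can spread the deployment. A basis has the *representation property* if every square-integrable martingale is its initial value plus a stochastic integral with respect to $B$.

Representative ordinary and tagged pedestrians move according to
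$$
\begin{aligned}
dX_t&=u^x_t\,dt+\sigma\,dB^x_t,& X_0&\sim n_0,\\
dY_t&=u_t\,dt+Z_t\,dB_t,& Y_T&=y_T\in D.
\end{aligned}\tag{2.1}
$$
Here $B^x$ consists of $d$ components of $B$, and $u^x,u,Z$ are progressively measurable and square integrable. The destination $D$ is a nonempty compact convex set. If $D$ is a point, then $y_T$ is prescribed, as in [4]. Otherwise the planner also chooses where in $D$ to arrive.

A *control* for either crowd consists of a basis and a solution of the corresponding equation. On a basis with the representation property, every pair $(u,y_T)$ determines a unique solution $(Y,Z)$.

### 2.2 Pedestrian preferences

Let $m_t$ and $n_t$ be the densities of $Y_t$ and $X_t$. The costs are
$$
\begin{aligned}
J^y&=\mathbb E\int_0^T\tfrac12c(m_t(Y_t))|u_t|^2dt+\int_Q\big(F(m)+Vm\big)+h(\mathbb EY_0),\\
J^x&=\mathbb E\int_0^T\tfrac12c^x(n_t(X_t))|u^x_t|^2dt+\int_Q\big(F^x(n)+V^xn\big)+\mathbb Eh^x(X_T),
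\end{aligned}
$$
where
$$V_t=W_t+K*\mathbb P_{X_t},\qquad V^x_t=W^x_t+K^x*\mathbb P_{Y_t}.\tag{2.2}$$
A crowd's cost is $+\infty$ unless it has a density for a.e. $t$. The function $c$ models congestion, $F$ crowd aversion, $W$ the terrain, and $K$ the reaction to the other crowd. When $\mathcal F_0$ is trivial, $h(\mathbb EY_0)$ is the usual initial cost $h(Y_0)$.

**Assumption A (local preferences).** Both $(c,F)$ and $(c^x,F^x)$ satisfy the following.

1. $c:[0,\infty)\to[1,\infty)$ is continuous, and $\theta(r):=r/c(r)$ is concave.
2. $F\in C([0,\infty))\cap C^2((0,\infty))$ and $F(0)=0$. For some $\kappa>0$ and $p\in(\frac d{d+2},1)$,
$$F''(r)\ge\frac\kappa{1+r},\qquad F(r)\ge-Cr^p.$$
3. $r\,c(r)\le C(r+F^+(r))$.

The model example is
$$c(r)=(1+r)^\alpha,\qquad F(r)=\varepsilon r\log r+r^{1+q},\tag{2.3}$$
with $\varepsilon\ge0$, $0<q\le1$ and $0\le\alpha\le q$. The choice $c=1$, $F(r)=r\log r$ is also allowed.

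**Assumption B (environment).** The functions $W,W^x$ are Lipschitz on $[0,T]\times\mathbb R^d$ with compact support, and $K,K^x\in C^2_c(\mathbb R^d)$. The function $h:\mathbb R^d\to[0,\infty)$ is convex, $h^x$ is bounded and continuous, $\sigma\ge0$, and $n_0$ has a finite second moment. Each crowd has a control of finite cost.

The last requirement holds if $n_0$ has a bounded density and $D$ has interior points, since zero velocities then have finite cost. Point destinations are discussed in Section 3.2. Both assumptions are in force throughout.

#### 2.2.1 Mean-field type game

A *Nash equilibrium* is a pair of controls on a common basis such that neither crowd can lower its cost by changing its control. The crowds interact only through their laws, so we allow deviations on any basis.

**Theorem 2.1.** *Fix $d$, $T$ and local preferences satisfying Assumption A. The following are equivalent.*

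1. *$F'(0+)=-\infty$.*
2. *The game has a Nash equilibrium in every environment satisfying Assumption B.*

*If they hold, the equilibrium can be constructed on a basis with the representation property, with $u_t$ and $Z_t$ Borel functions of $(t,Y_t)$. If they fail, there is an environment, with $D$ a ball and $K=h=0$, in which the infimum of $J^y$ is not attained.*

#### 2.2.2 Optimal control of mean-field type

Fix any ordinary control, and hence $V$. The tagged planner minimizes $J^y$.

**Theorem 2.2.** *If $F'(0+)=-\infty$, an optimal control exists, and all optimal controls have the same density $m$. This density is positive a.e., and*
$$(\partial_t,\nabla)\sqrt{1+m}\in L^2(I\times\mathbb R^d)\quad\text{for every compact }I\subset(0,T).$$
*There are convex functions $\varphi_t$ such that every optimal control satisfies*
$$u_t=-\frac{\nabla\varphi_t(Y_t)}{c(m_t(Y_t))}\qquad dt\otimes\mathbb P\text{-a.e.}$$

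Without congestion, the drift therefore never moves two tagged pedestrians apart. Any spreading is done by $Z$.

#### 2.2.3 Decentralized crowds

Let $c=1$ and assume in addition that $rF'(r)\le C(r+F^+(r))$. Consider a control with finite cost $J^y$ and density $m$. A single pedestrian who uses another control pays
$$I_m(u')=\mathbb E\int_0^T\Big(\tfrac12|u'_t|^2+F'(m_t(Y'_t))+V_t(Y'_t)\Big)dt+h(\mathbb EY'_0).$$
Since $m$ is defined only almost everywhere, we restrict deviations to controls with finite $J^y$. The original control is a *mean-field game equilibrium* if it minimizes $I_m$ in this class.

**Corollary 2.3.** *Under these conditions, the mean-field game equilibria are exactly the minimizers of $J^y$. Their density is unique, and they exist in every environment if and only if $F'(0+)=-\infty$.*

### 2.3 Crowd flows

The proofs use a relaxed problem in which jumps are allowed. Consider $(m,w)\in L^1(Q;\mathbb R\times\mathbb R^d)$ with $m_t$ a probability density for a.e. $t$. With the convention $0/0=0$, put
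$$\mathcal E(t)^2=\int\frac{|w_t|^2}{m_t},\qquad\varrho(t)=\int\operatorname{dist}(y,D)^2m_t(y)\,dy.$$
We call $(m,w)$ a *flow* if $\mathcal E\in L^2(0,T)$, if $\varrho$ is essentially bounded with essential limit $0$ at $T$, and if
$$\int_Q(\partial_tg\;m+\nabla g\cdot w)\le0\tag{2.4}$$
for every *test function* $g$. A test function is $C^1$, is convex in $y$, vanishes for $t$ near $0$ and $T$, and satisfies $|\nabla g|\le C$ and $|g|+|\partial_tg|\le C(1+|y|)$.

Linear test functions show that the mean of $m_t$ has derivative $\int w_t$. Its initial value is $M=T^{-1}\int_Q(ym-(T-t)w)$. The relaxed cost is
$$\mathcal J(m,w)=\int_Q\Big(\frac{|w|^2}{2\theta(m)}+F(m)+Vm\Big)+h(M).$$

**Proposition 2.4.** *Whatever the value of $F'(0+)$, the functional $\mathcal J$ has a unique minimizer $(m,w)$, and $\inf J^y=\min\mathcal J$. The infimum is the same on each basis with atomless $\mathcal F_0$ and $\dim B\ge d$. Any optimal control has density $m$ and velocity $u_t=(w/m)(t,Y_t)$.*

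## 3 Examples

In this section $K=h=0$.

### 3.1 Separated gathering places

Suppose that $F'(0+)$ is finite. We construct an environment with no optimal tagged control.

Let $\Psi$ be the inverse of the bijection $F'-F'(0+)$ of $[0,\infty)$. It is $C^1$ on $(0,\infty)$, with $0<\Psi'\le(1+\Psi)/\kappa$. Put $\beta(y)=(1-|y|)^+$. Then $b\mapsto\int\Psi(b\beta)$ is a $C^1$ bijection of $(0,\infty)$ with positive derivative. With $s(t)=(1+t/T)/3$, choose $C^1$ functions $b_0,b_1$ such that
$$\int\Psi(b_0(t)\beta)=1-s(t),\qquad\int\Psi(b_1(t)\beta)=\frac{s(t)}{2d}.$$
Let $L=d+2$ and $\mathcal Z=\{\pm Le_1,\dots,\pm Le_d\}$, and define
$$W_t(y)=-b_0(t)\beta(y)-b_1(t)\sum_{z\in\mathcal Z}\beta(y-z),\qquad m=\Psi(-W),\qquad D=\mathcal B_{L+1}.$$
The density $m$ lives on $2d+1$ disjoint closed balls, and the central ball loses mass to the others.

Each $y\in\mathcal B_{L/d}$ is the barycenter of the nonnegative weights $\frac1{2d}\pm\frac{y_j}{2L}$ placed at $\pm Le_j$. Hence
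$$\mu\le_c\operatorname{Unif}(\mathcal Z)\quad\text{for every centered probability measure }\mu\text{ on }\mathcal B_{L/d}.\tag{3.1}$$
The mass lost by the central ball is centered at $0$. The mass gained by each outer ball is centered at its point of $\mathcal Z$. By (3.1) and Jensen's inequality, $\int g\,\partial_tm\ge0$ for convex $g$, so $(m,0)$ is a flow.

This flow has no kinetic cost, and $m$ minimizes $r\mapsto F(r)+(W-F'(0+))r$ at every point. It is therefore the minimizer of $\mathcal J$.

By Proposition 2.4, an optimal control would have density $m$. Its paths are continuous, so each would remain in a single ball. The mass of the central ball would then be constant, a contradiction.

### 3.2 A point destination

Take $D=\{0\}$ and the costs (2.3). If $d(\alpha+q)<2$, there is a control of finite cost. Indeed, let $\xi$ be $\mathcal F_0$-measurable and uniform on $\mathcal B_1$, and take $Y_t=(T-t)^b\xi$ with $\frac1{2-d\alpha}<b<\frac1{dq}$.

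If $dq\ge2$, there is none. By (A.1) below, half of the mass lies within distance $C\sqrt{T-t}$ of the origin, so $\int m_t^{1+q}\ge C^{-1}(T-t)^{-dq/2}$.

Now let $\alpha=0$ and $dq<2$. We show that *an optimal control exists for every $W$ if and only if $\varepsilon>0$*. Sufficiency is Theorem 2.2, so let $\varepsilon=0$.

Let $\rho$ be the probability density of the form $F'(\rho)=k(1-|y|^2)^+$. Choose a smooth concave nonincreasing function $\lambda$ on $[0,T)$ that is constant on $[0,T/2]$ and equals $k'(T-t)^{2/(2+dq)}$ near $T$. Fix $k'$ so that $-\lambda\lambda''/2=k\lambda^{-dq}$ near $T$. Define a flow in three stages.

- On $[T/2,T)$, let $m_t=\lambda^{-d}\rho(\cdot/\lambda)$ and $w=(\lambda'/\lambda)\,y\,m$.
- On $[0,T/4]$, use the flow of Section 3.1 with horizon $T/4$, shrunk in space so that $m_{T/4}\le_cm_{T/2}$. This is possible by (3.1). Indeed, conditioning the radial density $m_{T/2}$ on the $2d$ cones about the coordinate half-axes shows that it dominates the uniform law on some set $\{\pm L'e_j\}$.
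- On $[T/4,T/2]$, let $w=0$ and $m=(1-s)m_{T/4}+s\,m_{T/2}$. Here $s$ increases from $0$ to $1$, and $s^q$ and $(1-s)^q$ are Lipschitz.

Put
$$G=\frac{\lambda''}{2\lambda}(|y|^2-\lambda^2),\qquad W=G^+-F'(m).$$
Then $W$ has compact support and vanishes near $T$. It is Lipschitz, since on $[T/4,T/2]$ the function $F'(m)$ is the $\ell^{1/q}$-norm of a pair of Lipschitz functions.

As $G\ge0$ on the support of $m$, this density minimizes $r\mapsto F(r)+(W-G)r$ pointwise. For any flow $(m',w')$, apply (2.4) to $g=a(t)|y|^2/2$ with $a=-\lambda'/\lambda\ge0$. This is justified by Lemma A.1 and a cutoff near $T$: for every flow, (A.1) gives $\varrho(t)=o(T-t)$ and, by Hardy's inequality, $\int\varrho(t)(T-t)^{-2}dt<\infty$. We obtain
$$\int_Q\Big(\frac{|w'|^2}{2m'}+\frac{\lambda''}{2\lambda}|y|^2m'\Big)\ge\int_Q\frac{|w'+aym'|^2}{2m'}\ge0.$$
For $(m,w)$ the left side is a multiple of $\int_0^T(\lambda\lambda')'dt=0$. The remaining part $-\lambda\lambda''/2$ of $G$ contributes the same finite constant for every flow. Thus $(m,w)$ minimizes $\mathcal J$, and the argument of Section 3.1 on $[0,T/4]$ excludes an optimal control.

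### 3.3 The martingale term is needed

Let $F'(0+)=-\infty$. We show that in some environments every optimal control has $Z\ne0$.

Let $\bar m_t$ be uniform on $\mathcal B_1$ for $t\le T/3$, uniform on $\mathcal B_1\pm Le_1$ for $t\ge2T/3$, and linear in $t$ in between. Then $(\bar m,0)$ is a flow for $D=\mathcal B_{L+1}$. Let $S$ be its support in space-time, and set
$$\delta=\min(1,T/6),\qquad W=-\Lambda\big(1-\operatorname{dist}(\cdot,S)/\delta\big)^+.$$
Comparing the minimizer $(m,w)$ with $(\bar m,0)$ and using (A.2) gives
$$\tfrac12\|\mathcal E\|_2^2+\int_Q(W+\Lambda)m\le C(1+L+\|\mathcal E\|_2)^\gamma,$$
where $\gamma<2$ and $C$ does not depend on $L$ or $\Lambda$. Hence $\|\mathcal E\|_2=o(L)$, uniformly in $\Lambda$.

For fixed $L$ and large $\Lambda$, the same bound gives times $t<T/6$ and $t'>5T/6$ with
$$\mathbb P(|Y_t|\le2,\ |Y_{t'}|\ge L-2)\ge\tfrac12.$$
If $Z=0$, this forces $T\|\mathcal E\|_2^2\ge(L-4)^2/2$, which is impossible for large $L$.

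## 4 Concluding remarks and open problems

Within the class considered here, one property of the aversion cost decides whether the tagged pedestrian game is always solvable. Adding $\varepsilon r\log r$ to any admissible aversion cost restores existence, however small $\varepsilon>0$ is. In all cases the tagged crowd's optimal value is that of a convex problem.

We have not proved that an exact equilibrium can be adapted to the filtration generated by the initial positions and $B$. For the tagged planner, Proposition 2.4 gives only approximate optimality in that filtration. Random or individual destinations are also not covered. With several destinations, positivity of the total density need not give positivity for each group, so the construction in Appendix C does not apply.

## Appendix A. The relaxed problem

Write $\|\cdot\|_*=\|\cdot\|_{L^2}+\|\cdot\|_{L^\infty}$. By (2.2) and Itô's formula for $K(y-X_t)$,
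$$\|V_t\|_*\le C,\qquad\|V_t(\cdot-z)-V_t\|_*\le C|z|,\qquad\|V_t-V_s\|_*\le\int_s^t\ell,\tag{V}$$
where $\ell(t)=C(1+\mathbb E|u^x_t|)$ belongs to $L^2(0,T)$.

**Lemma A.1.** *For a flow, (2.4) also holds for $g=\psi+a(t)|y|^2/2$, provided that $\psi\in C_c^\infty(Q)$, $a\in C_c^\infty(0,T)$ and $g$ is convex in $y$. Moreover,*
$$\sqrt{\varrho(t)}\le\int_t^T\mathcal E\qquad\text{for a.e. }t.\tag{A.1}$$

*Proof.* Replace the function $r^2$ by its tangent line for $r\ge L$. For large $L$ this turns $g$ into a test function, and dominated convergence applies as $L\to\infty$.

The same argument applies to $a(t)\operatorname{dist}(y,D)^2$ with $a\ge0$. It gives $\varrho'\ge-2\sqrt\varrho\,\mathcal E$ in distributions. Hence $\varrho(t)\le P(t):=2\int_t^T\sqrt\varrho\,\mathcal E$. Since $-P'\le2\sqrt P\,\mathcal E$, we get (A.1). ∎

**Lemma A.2.** *The sublevel sets of $\mathcal J$ are convex and weakly compact in $L^1(Q)$. Every control of finite cost induces a flow with $\mathcal J\le J^y$, and equality holds exactly when $u_t=(w/m)(t,Y_t)$ a.e.*

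*Proof.* Choose $\gamma\in(0,2)$ with $\gamma p/(1-p)>d$. By Young's inequality,
$$F^-(r)\le(1+|y|)^\gamma r+C(1+|y|)^{-\gamma p/(1-p)},$$
and the last term is integrable. With (A.1),
$$\int_QF^-(m)\le C\big(1+\max_D|y|+\|\mathcal E\|_2\big)^\gamma.\tag{A.2}$$
The kinetic cost is at least $\|\mathcal E\|_2^2/2$. A bound on $\mathcal J$ therefore bounds $\|\mathcal E\|_2$, the second moments of $m_t$, and $\int|F(m)|$.

Since $F$ is superlinear, the densities in a sublevel set are uniformly integrable and tight. So are the fluxes, because $\int_E|w|\le\|\mathcal E\|_2(\int_Em)^{1/2}$. The Dunford–Pettis theorem gives relative weak compactness.

The kinetic integrand equals $\sup_v\{v\cdot w-\theta(m)|v|^2/2\}$, so it is convex and lower semicontinuous. The convex integrand $F(m)+(1+|y|)^\gamma m$ has an integrable lower bound. The remaining terms are weakly continuous under the moment bound. Thus $\mathcal J$ is lower semicontinuous along such sequences. Finally, (2.4) and the bound $\varrho(t)\le C(T-t)$ pass to the limit, so the limit is a flow.

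Given a control, put $w_t(y)=m_t(y)\,\mathbb E[u_t\mid Y_t=y]$. Itô's formula for a mollified test function gives (2.4), because the second-order term is nonnegative. The conditions on $\varrho$ follow by dominated convergence. Conditional Jensen's inequality gives the comparison of costs and its equality case. ∎

In particular, a minimizer $(m,w)$ exists. Put $v=w/\theta(m)$, with $v=0$ where $m=0$. For another flow $(m',w')$ of finite cost, define $v'$ likewise and set
$$H^2=\frac{|m'-m|^2}{1+m+m'}+\min\{\theta(m),\theta(m')\}\,|v'-v|^2.$$

**Lemma A.3.** *We have*
$$\int_QH^2\le C\big(\mathcal J(m',w')-\mathcal J(m,w)\big).\tag{A.3}$$
*In particular, the minimizer is unique.*

*Proof.* By minimality, the difference on the right is at least $\mathcal J(m',w')+\mathcal J(m,w)$ minus twice the cost of the midpoint flow. The contribution of $F$ to this expression is at least $\kappa|m'-m|^2/(4(1+m+m'))$. Write $\theta_0=\theta(m)$ and $\theta_1=\theta(m')$. By concavity of $\theta$, the kinetic contribution is at least
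$$\frac12\Big(\frac{|w|^2}{\theta_0}+\frac{|w'|^2}{\theta_1}-\frac{|w+w'|^2}{\theta_0+\theta_1}\Big)=\frac{\theta_0\theta_1}{2(\theta_0+\theta_1)}|v-v'|^2.$$
The other terms are convex. ∎

**Translations.** For $\eta\in C^1([0,T];\mathbb R^d)$ with $\eta(T)=0$, define
$$(m^\eta,w^\eta)(t,y)=(m,\,w+\eta'm)(t,y-\eta(t)).$$
This is a flow, as one sees by testing with $g(t,y+\eta(t))$. The $F$-term is unchanged, and the kinetic cost changes by
$$\int_Qc(m)\Big(\eta'\cdot w+\tfrac12|\eta'|^2m\Big).\tag{A.4}$$
This is finite by part 3 of Assumption A.

Take $\eta(t)=\delta(T-t)z$ with $0<\delta\le1$, and average over a standard Gaussian $z$. The result is a flow $(m^{(\delta)},w^{(\delta)})$ with the same initial mean. By Jensen's inequality, (A.4) and (V),
$$m^{(\delta)}>0,\qquad\mathcal J(m^{(\delta)},w^{(\delta)})\le\mathcal J(m,w)+C\delta.\tag{A.5}$$

## Appendix B. Regularity of the optimal flow

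Throughout this appendix, $(m,w)$ is the minimizer.

**Lemma B.1.** *For every compact $I\subset(0,T)$, we have $(\partial_t,\nabla)\sqrt{1+m}\in L^2(I\times\mathbb R^d)$. In particular, $m\in W^{1,1}_{\rm loc}(Q)$.*

*Proof.* Fix $\zeta\in C_c^\infty(0,T)$ equal to $1$ near $I$.

*Space.* Translate by $\pm\eta$, where $\eta=\zeta z$. Let $\mathcal J_\pm$ be the resulting costs, and let $H_z$ be the function $H$ for $+\eta$. In the sum of the two costs, the linear terms in (A.4) cancel. A change of variables gives
$$\int_QV(m^\eta+m^{-\eta}-2m)=\int_Q\big(V_t(y)-V_t(y-\eta(t))\big)(m^\eta-m).$$
By (V) and the Cauchy–Schwarz inequality with weight $1+m+m^\eta$, this is at most $C|z|\,\|H_z\|_2$. Since $\mathcal J_-\ge\min\mathcal J$, inequality (A.3) yields
$$\|H_z\|_2^2\le C(\mathcal J_++\mathcal J_--2\min\mathcal J)\le C|z|^2+C|z|\,\|H_z\|_2.$$
The left side is finite, so
$$\|H_z\|_{L^2(Q)}\le C|z|.\tag{B.1}$$

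*Time.* Let $\Phi_s$ be the group of diffeomorphisms of $[0,T]$ generated by the vector field $\zeta$. The pair
$$m^s_t=m_{\Phi_s(t)},\qquad w^s_t=\Phi_s'(t)\,w_{\Phi_s(t)}$$
is a flow with the same initial mean. Its kinetic and aversion costs add up to
$$\int_Q\Big(\frac1{\Phi_{-s}'}\,\frac{|w|^2}{2\theta(m)}+\Phi_{-s}'F(m)\Big),$$
which is a smooth function of $s$. Also,
$$\int_QV(m^s+m^{-s}-2m)=\int_Q\big(V_t-\Phi_s'(t)V_{\Phi_s(t)}\big)(m^s-m).$$
By (V), the first factor has norm $O(|s|)$ in $L^2(0,T;\|\cdot\|_*)$. As before, the corresponding function $H$ has norm $O(|s|)$.

On $I$, both perturbations are ordinary translations for small $s$. Since
$$|\sqrt{1+a}-\sqrt{1+b}|^2\le\frac{|a-b|^2}{1+a+b},$$
the difference quotients of $\sqrt{1+m}$ are bounded in $L^2(I\times\mathbb R^d)$. ∎

Let $\mathcal J^0$ denote $\mathcal J$ without its $F$-term. For every flow $(m',w')$ of finite cost,
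$$\int_QF'(m)(m'-m)+\mathcal J^0(m',w')-\mathcal J^0(m,w)\ge0,\tag{B.2}$$
where $F'(0)=F'(0+)$ and $0\cdot\infty=0$. To see this, compare $(m,w)$ with $(1-s)(m,w)+s(m',w')$ and use convexity of $\mathcal J^0$. The difference quotients of $F$ are bounded above by $F(m')-F(m)\in L^1$ and decrease as $s\downarrow0$, so monotone convergence applies.

**Lemma B.2.** *Suppose that $F'(0+)=-\infty$. Then $m>0$ a.e. For a.e. $t$, we have $v_t=-\nabla\varphi_t$ with $\varphi_t$ finite and convex, and $w_t\in W^{1,1}_{\rm loc}(\mathbb R^d)$.*

*Proof.* Use (B.2) with the positive density $m^{(1)}$ from (A.5). If $\{m=0\}$ had positive measure, the integral would be $-\infty$. So $m>0$ a.e.

In $L^2(Q,\theta(m)\,dt\,dy;\mathbb R^d)$, let $\mathcal C$ be the convex cone of gradients of test functions. Suppose that $\langle\xi,\nabla g\rangle\le0$ for all $\nabla g\in\mathcal C$. Then $(m,w+s\theta(m)\xi)$ is a flow for $s\ge0$, and minimality gives $\langle v,\xi\rangle\ge0$. By the bipolar theorem, $-v\in\overline{\mathcal C}$.

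Thus $-v$ is an a.e. limit of gradients $\nabla g_k$. Convex functions whose gradients converge a.e. on $\mathbb R^d$ are locally equi-Lipschitz. Hence, for a.e. $t$, the field $-v_t$ is the gradient of a finite convex function. In particular, it is locally bounded.

The function $\theta$ is nondecreasing and $1$-Lipschitz. Write $w'-w=\theta(m')v'-\theta(m)v$ and factor out the smaller value of $\theta$. This gives
$$|w'-w|\le H\sqrt{1+m+m'}\,(1+|v|+|v'|).\tag{B.3}$$
Fix $j$. By (B.1) and Fatou's lemma, for a.e. $t\in I$ the sequence $kH_{e_j/k}(t,\cdot)$ has a subsequence bounded in $L^2$. For such $t$, the other factor in (B.3) is uniformly square integrable on balls. The difference quotients of $w_t$ are therefore uniformly integrable on balls along this subsequence, and $\partial_jw_t\in L^1_{\rm loc}$. ∎

## Appendix C. From flows to pedestrian paths

We use the following published results.

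- **Strassen's theorem** [24]. If $\mu\le_c\nu$ are finite measures with compact support, they have a martingale coupling.
- **The superposition principle** [26, Remark 2.3 and Theorem 2.5]. Suppose that probability measures $\mu_t$ solve $\partial_t\mu+\operatorname{div}(b\mu)=\frac12\operatorname{div}^2(a\mu)$, where $a\ge0$ and $b$ are Borel and $\iint(|a|+|b|)\,d\mu_t\,dt<\infty$. Then $\mu$ has a weakly continuous version on $[0,T]$, and $dY=b\,dt+a^{1/2}dB$ has a weak solution with these marginals.
- **The Jacod–Yor theorem** [14]. Suppose that $P$ is extreme among the laws on a filtered space that make a continuous process $B$ a local martingale. Then the initial $\sigma$-field is trivial, and every square-integrable martingale is a constant plus a stochastic integral with respect to $B$.

**Lemma C.1.** *Let $(m,w)$ be a flow with $\partial_tm\in L^1_{\rm loc}(Q)$. There is a finite measure $A=A_t(dy)\,dt$, with values in the positive semidefinite matrices, such that*
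$$\partial_tm+\operatorname{div}w=\operatorname{div}^2A.$$

*Proof.* For $g=\psi+a(t)|y|^2/2$ with $\psi\in C_c^\infty(Q)$ and $a\in C_c^\infty(0,T)$, put
$$\Gamma(\nabla^2g)=-\int_Q(\partial_tg\;m+\nabla g\cdot w).$$
The Hessian determines $g$, and $\Gamma$ is positive by Lemma A.1.

Consider the larger space of fields $N+a(t)\,\mathrm{Id}$, with $N$ symmetric, continuous and compactly supported. Each such field lies between two fields of the form $\tilde a(t)\,\mathrm{Id}$. By the M. Riesz extension theorem, $\Gamma$ extends positively to this space. On the fields $N$ it is represented by a positive semidefinite Radon measure $A$, which solves the equation. Taking cutoffs $a$ with $\int|a'|=2$ gives
$$\operatorname{tr}A(Q)\le\operatorname*{ess\,sup}_t\int|y|^2m_t+\int_Q|y||w|<\infty.$$

Choose $\psi\in C_c^\infty(\mathbb R^d)$ equal to $|y|^2/2$ on $\mathcal B_1$, and put $\psi_L=L^2\psi(\cdot/L)$. Then $\nabla^2\psi_L\to\mathrm{Id}$ boundedly. By the equation, the time marginal of $\nabla^2\psi_L:A$ is absolutely continuous. Letting $L\to\infty$ shows the same for $\operatorname{tr}A$. ∎

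A diffusion coefficient requires a measure $A$ with a density. The next two lemmas provide one.

**Lemma C.2.** *Let $f\ge0$ be bounded, and let $f\,dx\le_c\nu$, with both measures supported in a cube $P$. There is a martingale coupling $\pi$ of these measures such that, for every $s\in[0,1)$, the image of $\pi$ under $(x,y)\mapsto x+s(y-x)$ has density at most $(1-s)^{-d}\|f\|_\infty$.*

*Proof.* Let $\Pi$ be the set of martingale couplings on $P\times P$ that have first marginal $f\,dx$ and satisfy these bounds. It is convex and weakly compact. By the Hahn–Banach theorem, it suffices to prove
$$\inf_{\pi\in\Pi}\int g(y)\,d\pi\le\int g\,d\nu\qquad\text{for every }g\in C(P).$$

Take a grid in $P$ containing its corners. Let $\hat g$ be the largest convex function on $P$ that lies below $g$ on the grid. By triangulating the faces of its graph, we tile $P$ by simplices on which $\hat g$ is affine and at whose vertices $\hat g=g$. Let $\pi$ send $x$ to the vertices $z$ of its simplex, with the barycentric weights $\lambda_z(x)$. This is a martingale coupling, and
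$$\int g(y)\,d\pi=\int\hat g\,f\,dx\le\int\hat g\,d\nu\le\int g\,d\nu+o(1)$$
as the mesh tends to zero.

It remains to check that $\pi\in\Pi$. An interior point $\xi$ of a simplex is reached only from those points $x_z=(\xi-sz)/(1-s)$ that lie in the same simplex. Their weights satisfy
$$\lambda_z(x_z)=\frac{\lambda_z(\xi)-s}{1-s}\le\lambda_z(\xi).$$
The image density at $\xi$ is thus at most $(1-s)^{-d}\|f\|_\infty\sum_z\lambda_z(\xi)$, and the sum equals one. ∎

**Lemma C.3.** *Let $A=A_t(dy)\,dt$ be finite and positive semidefinite. Suppose that $R=\operatorname{div}^2A$ is integrable on $Q_r=(0,T)\times\mathcal B_r$ for every $r$. Then $R=\operatorname{div}^2\tilde A$ for a positive semidefinite $\tilde A\in L^1(Q)$.*

*Proof.* Put $M_A=\operatorname{tr}A(Q)$. Mollify $A$ in space at scale $1/k$, and average it over $k$ equal time intervals. Multiply by a smooth cutoff with values in $[0,1]$ that equals $1$ on $\mathcal B_k$. Call the result $A^k$. Then $R^k=\operatorname{div}^2A^k$ converges to $R$ in every $L^1(Q_r)$, and integration by parts gives $(R^k_t)^-\le_c(R^k_t)^+$.

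Split $(R^k_t)^-$ into its restrictions to the sets
$$\{x:\ j-1\le|x|+(R^k_t)^-(x)<j\},\qquad j\ge1.$$
Strassen's theorem splits $(R^k_t)^+$ into pieces that dominate these in convex order. Apply Lemma C.2 to each pair to get couplings $\pi^{k,j}_t$, and put $\pi^k_t=\sum_j\pi^{k,j}_t$. These can be chosen constant on each of the $k$ time intervals. Define
$$\tilde A^k_t=\iint_0^1(1-s)\,(y-x)\otimes(y-x)\,\delta_{x+s(y-x)}\,ds\,d\pi^k_t(x,y).$$
Taylor's formula and the martingale property give $\operatorname{div}^2\tilde A^k=R^k$. They also give
$$\int_0^T\!\!\int|y-x|^2d\pi^k_t\,dt=\int_Q|y|^2R^k\le2M_A.$$
In particular, $\operatorname{tr}\tilde A^k(Q)\le M_A$.

Let $E\subset Q_r$ be Borel, and fix $L>0$, $\delta\in(0,1)$ and $J\in\mathbb N$. We bound four contributions to $\operatorname{tr}\tilde A^k(E)$.

1. A segment longer than $L$ lies in $\mathcal B_r$ for a set of $s$ of length at most $2r/L$. These segments contribute at most $4M_Ar/L$.
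2. The parameters $s>1-\delta$ contribute at most $M_A\delta^2$.
3. A segment of length at most $L$ that meets $\mathcal B_r$ starts in $\mathcal B_{r+L}$. Those with $j>J$ contribute at most
$$L^2\int_{Q_{r+L}}|R^k|\,\mathbf 1_{\{|R^k|\ge J-r-L\}}.$$
4. By Lemma C.2, the rest contributes at most $L^2\delta^{-d}J^2|E|$.

The sequence $R^k$ is uniformly integrable on $Q_{r+L}$. Choosing first $L$ and $\delta$, and then $J$, makes the first three terms small uniformly in $k$. Hence the measures $\tilde A^k$ have densities that are uniformly integrable on each $Q_r$. A subsequence converges weakly in every $L^1(Q_r)$, and its limit has the required properties. ∎

**Proposition C.4.** *Let $(m,w)$ be a flow such that $m>0$ a.e., $\partial_tm\in L^1_{\rm loc}(Q)$, and $\operatorname{div}w_t\in L^1_{\rm loc}(\mathbb R^d)$ for a.e. $t$. Then some tagged control has density $m$ and velocity $u_t=(w/m)(t,Y_t)$, with $Z_t$ a Borel function of $(t,Y_t)$.*

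*Proof.* Take $A$ from Lemma C.1. For a.e. $t$, the distribution $R_t=\operatorname{div}^2A_t$ is a locally integrable function. Taking limits of mollifications gives a jointly measurable version.

Put $f_r(t)=\|R_t\|_{L^1(\mathcal B_r)}$ for $r\in\mathbb N$, and choose $a_r>0$ with $|\{a_rf_r>2^{-r}\}|\le2^{-r}$. By the Borel–Cantelli lemma,
$$\omega(t)=\Big(1+\sum_ra_rf_r(t)\Big)^{-1}$$
is positive a.e. Also $\omega R\in L^1(Q_r)$ for every $r$.

Apply Lemma C.3 to $\omega A$ and divide the result by $\omega$. We obtain a positive semidefinite function $A'$ such that $A'_t\in L^1$ and $\operatorname{div}^2A'_t=R_t$ for a.e. $t$. Testing with the functions $\psi_L$ from Lemma C.1 gives $\int\operatorname{tr}A'_t=\operatorname{tr}A_t(\mathbb R^d)$. Thus $A'\in L^1(Q)$.

Apply the superposition principle with $b=w/m$ and $a=2A'/m$. The resulting solution has
$$\mathbb E\int_0^T|u_t|^2dt=\|\mathcal E\|_2^2,\qquad\mathbb E\int_0^T|Z_t|^2dt=2\operatorname{tr}A(Q)<\infty.$$
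Finally, $Y_T\in D$ by (A.1) and Fatou's lemma. ∎

**Lemma C.5.** *Let $S$ be a continuous adapted process on a basis with Wiener process $B$. Some basis with the representation property carries a copy of $(S,B)$, with $S$ adapted.*

*Proof.* Let $\mathbb T\subset[0,T]$ be countable and dense, and contain both endpoints. Regard $(B,(S_t)_{t\in\mathbb T})$ as an element of the product $\Omega_0$ of Wiener space and a countable power of $[-\infty,\infty]$. Let $(\mathcal G_t)$ be the canonical filtration.

The set $\mathcal K$ of laws under which $B$ is a $(\mathcal G_t)$-Wiener process is convex, closed and tight. By Choquet's theorem, the given law equals $\int P\,\lambda(dP)$, with $\lambda$ carried by the extreme points of $\mathcal K$. By Lévy's characterization, such a $P$ is also extreme among the laws that make $B$ a local martingale.

Consider the countable family consisting of $1$ and the components of $\mathbf 1_G(B_{t'}-B_t)$. Here $t<t'$ lie in $\mathbb T$, and $G$ lies in a countable algebra generating $\mathcal G_t$. By the Jacod–Yor theorem, this family is total in $L^2(P)$ for every extreme $P$.

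Equip $\mathcal K\times\Omega_0$ with the measure $\lambda(dP)P(d\omega)$ and the usual augmentation of $\mathrm{Borel}(\mathcal K)\otimes\mathcal G_t$. Then $B$ is a Wiener process, and $(S,B)$ has the required law. Suppose that $\xi\in L^2$ is orthogonal to $L^2(\mathcal F_0)$ and to all stochastic integrals. Multiplying the countable family by bounded functions of $P$ shows that $\xi(P,\cdot)$ is orthogonal to it for $\lambda$-a.e. $P$. Hence $\xi=0$. ∎

## Appendix D. Proofs of the main results

### D.1 Proof of Proposition 2.4

Lemmas A.2 and A.3 give the unique minimizer and the inequality $\inf J^y\ge\min\mathcal J$.

For the reverse inequality, Lemma B.1 allows us to take $A$ from Lemma C.1. Averaging the translated equations shows that the flow in (A.5) solves
$$\partial_tm^{(\delta)}+\operatorname{div}w^{(\delta)}=\operatorname{div}^2A^{(\delta)}.$$
Here $A^{(\delta)}_t$ is the convolution of $A_t$ with the centered Gaussian of covariance $\delta^2(T-t)^2\mathrm{Id}$. The superposition principle, with $b=w^{(\delta)}/m^{(\delta)}$ and $a=2A^{(\delta)}/m^{(\delta)}$, gives a control of cost at most $\min\mathcal J+C\delta$.

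On $[0,T']\times\mathcal B_r$ with $T'<T$, the density $m^{(\delta)}$ is bounded below and has bounded spatial derivatives. Hence, on this set,
$$\|b_t\|_{C^1}\le C(1+\mathcal E(t)),\qquad\|a_t\|_{C^2}\le C\operatorname{tr}A_t(\mathbb R^d).$$
The square root of a positive semidefinite $C^2$ field on $\mathbb R^d$ is Lipschitz, with constant at most $C\|a\|_{C^2}^{1/2}$ [25, Theorem 5.2.3]. Applying this after a cutoff, we see that the local Lipschitz constants of $b_t$ and $a_t^{1/2}$ are square integrable in time.

Gronwall's lemma gives pathwise uniqueness. By the Yamada–Watanabe theorem, the control is adapted to its initial position and a $d$-dimensional Wiener process. It can therefore be built on every basis in the statement.

The last assertion follows from uniqueness of the minimizer and the equality case in Lemma A.2. ∎

### D.2 Proof of Theorem 2.2

By Lemmas B.1 and B.2, the minimizer satisfies the hypotheses of Proposition C.4. The resulting control has cost $\min\mathcal J$, so it is optimal. The other assertions follow from Proposition 2.4, the same two lemmas, and the identity $w/m=v/c(m)$. ∎

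### D.3 Proof of Theorem 2.1

If $F'(0+)$ is finite, use Section 3.1 with any ordinary crowd whose initial density is bounded. The tagged crowd has no best response, so there is no equilibrium.

Suppose that $F'(0+)=-\infty$. Call $(n,j)$ an *ordinary flow* if the $n_t$ are probability densities for a.e. $t$, if $\int_Q|j|^2/n<\infty$, and if
$$\partial_tn+\operatorname{div}j=\tfrac{\sigma^2}2\Delta n$$
with initial law $n_0$. Define its cost as for $\mathcal J$, using the ordinary crowd's data and the terminal term $\int h^x\,dn_T$. Every ordinary control of finite cost induces such a flow with no larger cost. By the superposition principle, every ordinary flow comes from a control of equal cost.

For this control,
$$\mathbb E|X_t|^2+\frac{\mathbb E|X_t-X_s|^2}{|t-s|}\le C\Big(1+\int_Q\frac{|j|^2}n\Big).$$
Thus a weakly convergent sequence of ordinary flows with bounded energy satisfies $n^k_t\to n_t$ weakly for every $t$. With this estimate in place of (A.1), the proofs of Lemmas A.2 and A.3 apply. They give convex weakly compact sublevel sets and a unique minimizer for the ordinary crowd.

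The interaction terms are
$$\int_Q(K*n_t)\,m_t\qquad\text{and}\qquad\int_Q\big(K^x(-\,\cdot)*n_t\big)\,m_t.$$
They are uniformly bounded. All best responses among flows therefore lie in fixed sublevel sets of the costs with $K=K^x=0$. These sets are convex, compact and metrizable in the weak topology of $L^1(Q)$.

On their product, the interaction terms are jointly continuous, because the convolutions with $n^k_t$ converge uniformly in space for each $t$. Lower semicontinuity and uniqueness then show that the best response map is continuous. By the Schauder–Tychonoff theorem it has a fixed point.

Realize the ordinary flow of this fixed point by the superposition principle, and the tagged flow as in Section D.2. Put the two solutions on the product basis, and apply Lemma C.5 to $S=(X,Y)$. The equations and costs are preserved, since they depend only on the joint law of $(X,Y,B)$. A deviation of finite cost induces a flow whose cost is no larger than its own, so it cannot improve on the fixed point. The pair is a Nash equilibrium. ∎

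### D.4 Proof of Corollary 2.3

Since $F(r)\le rF'(r)\le C(r+F^+(r))$, the function $mF'(m)$ is integrable for every control of finite cost. By convexity, $F'(m)(m'-m)\le F(m')-F(m)$. Thus $I_m(u')$ is well defined in $[-\infty,\infty)$, and
$$I_m(u')-I_m(u)\le J^y(u')-J^y(u).$$
Every equilibrium therefore minimizes $J^y$.

Conversely, a minimizer of $J^y$ induces the optimal flow and has the same cost, by Proposition 2.4. Inequality (B.2) and Lemma A.2 then give $I_m(u')\ge I_m(u)$ for every admissible deviation. The remaining statements follow from Proposition 2.4, Theorem 2.2 and Section 3.1. ∎
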